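# Sharp bounds on ratios of Gaussian stabilizers on finite samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharpening a $d$-variable Gaussian kernel from width $1/b$ to width $1/a$ is known to multiply the stabilizer (the squared norm induced by the kernel) by at most $(a/b)^d$. It is determined how far this bound can be improved for optimal interpolants of $m$ data. For fixed $a>b$, the logarithm of the worst-case ratio of stabilizers is proven to be $(1+o(1))\,d\,\Gamma(\frac{\ln m}{d})$ as $m\to\infty$, uniformly in $d$, where $\Gamma$ is an explicit function. The value $(a/b)^d$ is attained up to a constant factor exactly when $m^{2/d}$ is at least of order $d$. If the dimension is unrestricted and $a/b\le\sqrt3$, the worst-case ratio is asymptotic to $\frac12(1-b^2/a^2)^2m$. This formula fails for every $a/b>\sqrt3$.

**Keywords:** Gaussian kernel networks; Stabilizers; Kernel width; Minimum-norm interpolation; Schur products

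## 1. Introduction

In regularization theory, a solution of a learning task is penalized by a stabilizer, usually the square of its norm in a reproducing kernel Hilbert space (RKHS) (Girosi, 1998). For Gaussian kernels, the penalty depends on the width. Since widths are tuned in practice, it is useful to know how strong this dependence can be.

Kůrková and Kainen (2014, Theorem 5.1) gave a Fourier proof that for $b<a$, the RKHS of the Gaussian of width $1/b$ on $\mathbb R^d$ embeds into that of width $1/a$, with squared norms increasing at most $(a/b)^d$ times. The bound also appears in Steinwart and Christmann (2008). Related comparisons of kernel spaces and kernel matrices were made by Belkin (2018) and Wenzel and Iske (2024).

This bound ignores the size $m$ of the training sample. A second bound, equal to $m$, follows from Vybíral's (2020) strengthening of the Schur product theorem (see also Khare, 2021). It ignores the dimension and the widths. We know of no earlier general estimate better than $\min\{(a/b)^d,m\}$.

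Here we find the joint dependence of the worst-case ratio on $m$ and $d$, for fixed widths. When $m$ is exponential in $d$, both earlier bounds are too large by exponential factors. For even $d$ in this range, we give upper and lower bounds that differ by a factor $O(d^{7/2})$. We deduce the asymptotics of the logarithm of the ratio as $m\to\infty$, uniformly over all dimensions. For unrestricted dimension and $a/b\le\sqrt3$, we find the asymptotics of the ratio itself.

Section 2 defines the ratio. In Section 3, we derive the upper bound by representing networks as operators of small rank. Section 4 constructs samples that nearly attain it. Section 5 treats unrestricted dimension, and Section 6 is a brief conclusion.

## 2. Stabilizers on finite domains

Let $K_d^a(x,y):=e^{-a^2\|x-y\|^2}$ on $\mathbb R^d$, and let $\|\cdot\|_{K_d^a}$ be the norm of its RKHS. Throughout, $0<b<a$ are fixed and
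$$\theta:=b^2/a^2,\qquad t:=1-\theta .$$

For distinct inputs $u_1,\dots,u_m\in\mathbb R^d$, let $\mathcal K_a$ be the positive definite matrix with entries $K_d^a(u_i,u_j)$. The minimum-norm interpolant $f_a^+$ of outputs $v\in\mathbb R^m$ is a kernel network with centers $u_i$, and its stabilizer equals $v^T\mathcal K_a^{-1}v$. We define the *worst-case ratio of stabilizers*
$$\Lambda_d(m):=\sup\frac{\|f_a^+\|^2_{K_d^a}}{\|f_b^+\|^2_{K_d^b}},$$
where the supremum is over all samples with at most $m$ inputs in $\mathbb R^d$ and $v\neq0$. It is nondecreasing in $m$ and $d$.

Inversion reverses the semidefinite order $\preceq$. So $\Lambda_d(m)$ is the least $\Lambda$ such that $\mathcal K_b\preceq\Lambda\mathcal K_a$ for all such sets of inputs.

The same number governs regularized learning. The minimum of $\frac1m\sum_i(f(u_i)-v_i)^2+\alpha\|f\|^2_{K_d^a}$ is $\alpha v^T(\mathcal K_a+m\alpha I)^{-1}v$. As $\Lambda_d(m)\ge1$, sharpening multiplies this minimum by at most $\Lambda_d(m)$. Letting $\alpha\to0$ shows that no smaller factor works for all $\alpha$.

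By rescaling the inputs, we may take $a=1$. For a functional $\ell=\sum_iw_i\delta_{u_i}$ with real weights, where $\delta_u$ is evaluation at $u$, put
$$I_s(\ell):=\sum_{i,j}w_iw_je^{-s\|u_i-u_j\|^2}.$$
We write $I_s(\ell,\ell')$ for the associated bilinear form. Then $\Lambda_d(m)$ is the best constant in
$$I_\theta(\ell)\le\Lambda_d(m)\,I_1(\ell)\tag{1}$$
for functionals with at most $m$ points.

The two earlier bounds read
$$\Lambda_d(m)\le\min\{\theta^{-d/2},\,m\}.\tag{2}$$
The first follows from the embedding of RKHSs, because $f_b^+$ is one of the interpolants over which $f_a^+$ minimizes the norm. For the second, Vybíral (2020) proved that a real positive semidefinite $m\times m$ matrix $M$ with unit diagonal satisfies $M\circ M\succeq\frac1m\mathbf 1\mathbf 1^T$, where $\circ$ is the entrywise product. Since $\mathcal K_a=\mathcal K_b\circ M\circ M$ for a Gaussian matrix $M$, Schur's theorem gives $\mathcal K_a\succeq\frac1m\mathcal K_b$.

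## 3. An upper bound on ratios of stabilizers

This section bounds $\Lambda_d(m)$ in terms of the rate $R=\frac{\ln m}d$. Put
$$g(\kappa):=(1+\kappa)\ln(1+\kappa)-\kappa\ln\kappa,$$
$$Q(z):=(1-tz)^2-\theta^2z^2=(1-z)\bigl(1+(2\theta-1)z\bigr).$$
For $R>0$, let $\kappa>0$ be the unique solution of $g(\kappa)=2R$, and define
$$\Gamma(R):=-R+\min_{0<z<1}\Bigl(-\kappa\ln z-\tfrac12\ln Q(z)\Bigr).\tag{3}$$
For example, if $a/b=\sqrt2$, then $\Gamma(R)=\frac12(g(2\kappa)-g(\kappa))$.

**Theorem 3.1.** *For every even $d$ and every $m\ge2$,*
$$\Lambda_d(m)\le\exp\Bigl(d\,\Gamma\bigl(\tfrac{\ln m}d\bigr)\Bigr).$$

The proof has three steps. We first describe the minimizer in (3). Next we represent a change of width by a linear map on operators. Then we compute the norm of this map between two Schatten classes.

**Lemma 3.1.** *Let $y(z):=t+\theta^2z/(1-tz)$. The minimum in (3) is attained at the unique $z\in(0,1)$ satisfying*
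$$\kappa=\frac{tz(1-tz)+\theta^2z^2}{Q(z)},\quad\text{equivalently}\quad\frac{\kappa}{1+\kappa}=z\,y(z).\tag{4}$$
*Both $z$ and $\Gamma$ depend continuously on $R$, and*
$$R+\kappa\ln t\le\Gamma(R)<R,\qquad \Gamma(R)\le-\tfrac12\ln\bigl(\theta+\tfrac t4e^{-2R}\bigr).\tag{5}$$

**Proof.** The first fraction in (4) equals $-zQ'(z)/(2Q(z))$, and adding $1$ to it gives $(1-tz)/Q(z)$. The function $zy(z)$ increases from $0$ to $1$ on $[0,1]$. This proves (4) and continuity.

For (5), we use
$$\min_{0<x<1}x^{-\kappa}(1-x)^{-1}=e^{g(\kappa)}=e^{2R},\quad\text{attained at }x=\tfrac\kappa{1+\kappa}.\tag{6}$$
The inequality $Q(z)\le(1-tz)^2$ gives the lower bound. The choice $z=\kappa/(1+\kappa)$ and the inequality $Q(z)>(1-z)^2$ give $\Gamma(R)<R$. Finally, the choice $z^2=\kappa/(1+\kappa)$ gives
$$e^{-2\Gamma(R)}\ge\frac{Q(z)}{1-z^2}=\theta+t\,\frac{1-z}{1+z}\ge\theta+\frac t{4(1+\kappa)}\ge\theta+\frac t4e^{-2R}.\qquad\square$$

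Let $d=2D$ and identify $\mathbb R^d$ with $\mathbb C^D$. Consider the complex Hilbert space with orthonormal basis $\{e_\mu\mid\mu\in\mathbb N_0^D\}$. Define
$$A_ie_\mu:=\sqrt{\mu_i}\,e_{\mu-1_i},\qquad Ne_\mu:=|\mu|e_\mu,$$
where $1_i$ is the $i$th unit multi-index. We write $\|H\|_p:=(\operatorname{tr}|H|^p)^{1/p}$, and $\mathcal S$ for the Hilbert space of operators with $\|H\|_2<\infty$.

For $u\in\mathbb C^D$, let $\Pi_u$ be the projection onto the unit vector
$$\psi_u:=e^{-\|u\|^2/2}\sum_\mu \frac{u^\mu}{\sqrt{\mu!}}\,e_\mu .$$
Then $\operatorname{tr}\Pi_u\Pi_v=e^{-\|u-v\|^2}$. This is the classical coherent-state representation (Berezin, 1972). Ranks of related matrices were used by Cottier and Chabaud (2026) to bound numbers of coherent states in superpositions.

For $0<r\le1$, put $\sigma:=r\theta$, $\tau:=rt$, and
$$T_r(H):=\sum_{\nu\in\mathbb N_0^D}B_\nu HB_\nu^*,\qquad B_\nu:=\sqrt{\tau^{|\nu|}/\nu!}\;\sigma^{N/2}A^\nu .$$
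For $r=1$, the binomial and negative binomial series give $\sum B_\nu^*B_\nu=I$ and $\sum B_\nu B_\nu^*=\theta^{-D}I$. Hence $T_1$ is bounded on $\mathcal S$:
$$|\langle Y,T_1H\rangle|\le\sum_\nu\|YB_\nu\|_2\|B_\nu H\|_2\le\theta^{-D/2}\|Y\|_2\|H\|_2.$$
Also $T_r(H)=T_1(r^{N/2}Hr^{N/2})$, so $T_r$ is compact on $\mathcal S$ for $r<1$.

From $A_i\psi_u=u_i\psi_u$ we get $T_1\Pi_u=\Pi_{\sqrt\theta u}$. Thus for $\ell=\sum w_i\delta_{u_i}$ and $H=\sum w_i\Pi_{u_i}$,
$$I_1(\ell)=\|H\|_2^2,\qquad I_\theta(\ell)=\|T_1H\|_2^2.\tag{7}$$
For $0<x<1$, the negative binomial series gives $T_r(x^N)=(1-\tau x)^{-D}\bigl(\frac{\sigma x}{1-\tau x}\bigr)^N$. Therefore
$$\frac{\|T_r(x^N)\|_2^2}{\|x^N\|_p^2}=\left(\frac{(1-x^p)^{2/p}}{Q(rx)}\right)^D.\tag{8}$$

**Lemma 3.2.** *Let $A=A_i$, $T=T_r$ and $0<x<1$. Suppose that $H$, $AH$ and $HA$ belong to $\mathcal S$, and put $G:=T^*TH$. Then*
$$T^*T(AH-xHA)=\frac{1-\tau x}\sigma\left(AG-\Bigl(\tau+\frac{\sigma^2x}{1-\tau x}\Bigr)GA\right).$$

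**Proof.** The definition of $B_\nu$ gives
$$AB_\nu=\sqrt\sigma B_\nu A,\qquad B_\nu A^*=\sqrt\sigma A^*B_\nu+\sqrt{\tau\nu_i}\,B_{\nu-1_i},\qquad\sqrt{\nu_i}\,B_\nu=\sqrt\tau B_{\nu-1_i}A .$$
Consequently, for finite matrices in the basis $\{e_\mu\}$,
$$\sqrt\sigma\,T(AH)=A\,T(H),\qquad T(HA)=\sqrt\sigma\,T(H)A+\tau T(AH),$$
$$T^*(YA)=\sqrt\sigma\,T^*(Y)A,\qquad\sqrt\sigma\,T^*(AY)=A\,T^*(Y)-\tau T^*(Y)A .$$
Truncation to $|\mu|\le n$ and boundedness of $T$ extend the first pair to our $H$. That pair shows that $AY,YA\in\mathcal S$ for $Y=TH$, so the second pair extends to this $Y$. Now
$$T(AH-xHA)=\sigma^{-1/2}(1-\tau x)AY-x\sqrt\sigma\,YA,$$
and applying $T^*$ proves the lemma. $\square$

**Theorem 3.2.** *Let $D\ge1$ and $1<p<2$. Every self-adjoint $H$ with $\|H\|_p<\infty$ satisfies*
$$\|T_1H\|_2^2\le C_p^D\,\|H\|_p^2,\qquad C_p:=\sup_{0<x<1}\frac{(1-x^p)^{2/p}}{Q(x)} .$$

By (8), the constant is optimal. In quantum information theory, $T_1$ is called the attenuator. The case $D=1$ is due to De Palma, Trevisan, and Giovannetti (2018a), and the statement for all $D$ is a case of a conjecture discussed in their survey (2018b). King, Nathanson, and Ruskai (2005) proved multiplicativity results relevant when $p/(p-1)$ is an even integer. We need all $p$ and $D$, and give a proof without claiming priority for the statement. The reduction to compact maps follows Lieb (1990). Identifying a maximizer through its second variation is in the spirit of Frank and Lieb (2012).

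**Proof.** Fix $r<1$, and write $T=T_r$ and $\gamma:=p-1\in(0,1)$. We show that $\|TH\|_2/\|H\|_p$ is maximized by some $x^N$ with $0<x<1$. Since $Q$ decreases on $[0,1]$, (8) then gives the bound for $T_r$. Letting $r\to1$ proves the theorem.

*Existence of a maximizer.* The self-adjoint operators with $\|H\|_p\le1$ form a closed, bounded, convex subset of $\mathcal S$. As $T$ is compact, $\|TH\|_2^2$ attains a maximum $\lambda>0$ on this set. The map $T$ preserves positivity, so $\langle TH_+,TH_-\rangle\ge0$ for the positive and negative parts of $H$. Thus $|H|$ is also a maximizer, and we may assume that $H\ge0$ and $\operatorname{tr}H^p=1$.

Let $\{\varphi_j\}$ be an orthonormal eigenbasis of $H$, with eigenvalues $h_j$. Matrix entries below refer to this basis. For every finite self-adjoint matrix $X$ and real $\varepsilon$,
$$\|T(H+\varepsilon X)\|_2^2\le\lambda\,(\operatorname{tr}|H+\varepsilon X|^p)^{2/p},\tag{9}$$
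with equality at $\varepsilon=0$.

*First variation.* Differentiating (9) gives
$$G:=T^*TH=\lambda H^\gamma .$$
Since $G=r^{N/2}\,T_1^*(TH)\,r^{N/2}$, we have $NG\in\mathcal S$. Hence $NH=\lambda^{-1}NGH^{1-\gamma}\in\mathcal S$. It follows that $A_iH,HA_i\in\mathcal S$, and that every $\varphi_j$ with $h_j>0$ lies in the domain of $N$.

*Second variation.* For $u,v\ge0$, not both zero, put
$$\Delta(u,v):=\frac{u^\gamma-v^\gamma}{u-v},\qquad\Delta(u,u):=\gamma u^{\gamma-1}.$$
The function $\Delta$ is positive and, by concavity, nonincreasing in each variable.

Suppose that $X_{jk}=0$ whenever $h_j=h_k=0$, and omit such pairs from all sums. The eigenvalues of $H+\varepsilon X$ that start at zero are $O(\varepsilon^2)$. They contribute $o(\varepsilon^2)$ to the trace in (9), so we may replace $|h|^p$ by zero near $h=0$ on the finite block that is perturbed. The Daleckii–Krein formula (Bhatia, 1997, Theorem V.3.3), applied to the derivative of this smooth function, gives
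$$\operatorname{tr}|H+\varepsilon X|^p=1+\varepsilon p\operatorname{tr}(H^\gamma X)+\frac{\varepsilon^2p}2\sum_{j,k}\Delta(h_k,h_j)|X_{jk}|^2+o(\varepsilon^2).$$
Comparing second-order terms in (9), we obtain
$$\|TX\|_2^2\le\lambda\sum_{j,k}\Delta(h_k,h_j)|X_{jk}|^2+\lambda(2-p)\,|\operatorname{tr}(H^\gamma X)|^2.\tag{10}$$
For $X=X_1+\mathrm iX_2$ with $X_1,X_2$ self-adjoint, each of the three forms in (10) is the sum of its values at $X_1$ and $X_2$. So self-adjointness of $X$ can be dropped. By truncation, and because $H^\gamma\in\mathcal S$, (10) holds for all $X\in\mathcal S$ that vanish on the omitted pairs.

*Choice of a perturbation.* Since $\sigma<1-\tau$, the intermediate value theorem gives $x\in(0,1)$ with
$$x^\gamma=\tau+\frac{\sigma^2x}{1-\tau x}.$$
The number $\rho:=(1-\tau x)/\sigma$ satisfies
$$\rho>1,\qquad\rho(1-x^\gamma)=\frac{(1-\tau x)(1-\tau)}\sigma-\sigma x>1-x.\tag{11}$$

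Fix $i$ and take $X:=A_iH-xHA_i$. It vanishes on the omitted pairs. On all other pairs, the entries $c_{jk}$ of $A_i$ are well defined, and Lemma 3.2 gives
$$X_{jk}=c_{jk}(h_k-xh_j),\qquad(T^*TX)_{jk}=\lambda\rho\,c_{jk}\bigl(h_k^\gamma-(xh_j)^\gamma\bigr).\tag{12}$$

Put $\eta:=\sum_jc_{jj}h_j^p$. By (12), the identity $\operatorname{tr}(GX)=\operatorname{tr}(H\,T^*TX)$ becomes $(1-x)\eta=\rho(1-x^\gamma)\eta$. By (11), $\eta=0$, and hence $\operatorname{tr}(H^\gamma X)=0$.

Now (12) and (10) yield
$$\rho\sum_{j,k}\Delta(h_k,xh_j)|X_{jk}|^2=\frac{\|TX\|_2^2}\lambda\le\sum_{j,k}\Delta(h_k,h_j)|X_{jk}|^2\le\sum_{j,k}\Delta(h_k,xh_j)|X_{jk}|^2 .$$
The first sum is finite and $\rho>1$, so $X=0$.

Thus $A_iH=xHA_i$ for every $i$. In particular, $A_iHe_0=0$ for every $i$, so $He_0=ce_0$ for some scalar $c$. The adjoint relations $HA_i^*=xA_i^*H$ then give $H=cx^N$. $\square$

**Proof of Theorem 3.1.** Let $\kappa$ and $z$ correspond to $R=\frac{\ln m}d$, so that $\ln m=Dg(\kappa)$. We have $y(z)<y(1)=1$ and
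$$y(z)-z=\frac{t(1-z)^2}{1-tz}>0.$$
So there is $p\in(1,2)$ with $z^{p-1}=y(z)$. By (4), $z^p=\kappa/(1+\kappa)$.

The function $(1-x^p)^{2/p}/Q(x)$ has positive derivative at $0$ and tends to $0$ at $1$. By the computation in Lemma 3.1, its critical points in $(0,1)$ solve $x^{p-1}=y(x)$. The difference $x^{p-1}-y(x)$ is strictly concave and vanishes at $1$, so $z$ is the only critical point. Hence $C_p=(1-z^p)^{2/p}/Q(z)$.

The operator $H$ in (7) has rank at most $m$, so Hölder's inequality gives $\|H\|_p^2\le m^{2/p-1}\|H\|_2^2$. By (6), $m=z^{-p\kappa D}(1-z^p)^{-D}$. Theorem 3.2 therefore implies
$$\Lambda_d(m)\le m^{2/p-1}C_p^D=m^{-1}z^{-2\kappa D}Q(z)^{-D}=e^{d\Gamma(R)}.\qquad\square$$

By (5), $\Gamma(R)<\min\{R,\ln(a/b)\}$. So at every fixed positive rate, Theorem 3.1 improves both bounds in (2) by exponential factors.

## 4. Samples with nearly maximal ratios

We now show that, at exponential sample sizes, Theorem 3.1 can be improved by at most a polynomial factor.

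**Theorem 4.1.** *Let $0<R_1<R_2$. There is $c>0$, depending only on $R_1$, $R_2$ and $a/b$, such that for all even $d$ and all $m$ with $R_1\le\frac{\ln m}d\le R_2$,*
$$\Lambda_d(m)\ge c\,d^{-7/2}\exp\Bigl(d\,\Gamma\bigl(\tfrac{\ln m}d\bigr)\Bigr).$$

The samples consist of nearly coinciding points on random lines through the origin. Such confluent configurations are familiar from flat limits of kernel matrices (Barthelmé & Usevich, 2021). The averaging step is Maurey's sampling argument (Pisier, 1981).

**Lemma 4.1.** *Let $d=2D$ and $M_j:=\binom{D+j-1}j$. For all positive integers $k$ and $n$,*
$$\Lambda_d\bigl((2k+1)n\bigr)\ge\Bigl(1+\frac{(2k+1)M_k}n\Bigr)^{-1}\sum_{j=0}^k\frac{M_k}{M_j}\binom kj^2\theta^{2j}t^{2(k-j)}.\tag{13}$$

**Proof.** For a unit vector $\omega$, let $\ell_\omega(f)$ be the Taylor coefficient of $r^{2k}$ in $e^{r^2}f(r\omega)$. This functional is a limit of divided differences at $2k+1$ points. As the kernels are smooth, (1) holds with $m=(2k+1)n$ for $\ell=\frac1n\sum_{i=1}^n\ell_{\omega_i}$.

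The number $I_s(\ell_\omega,\ell_{\omega'})$ is the coefficient of $(rr')^{2k}$ in
$$\exp\bigl((1-s)(r^2+r'^2)+2s\,rr'\,\omega\cdot\omega'\bigr).$$
For independent uniform $\omega,\omega'$ on the sphere of $\mathbb R^{2D}$,
$$\mathbb E\,\frac{(2\,\omega\cdot\omega')^{2j}}{(2j)!}=\frac1{j!^2M_j}.$$
So the means $\bar I_s:=\mathbb E\,I_s(\ell_\omega,\ell_{\omega'})$ are
$$\bar I_1=\frac1{k!^2M_k},\qquad\bar I_\theta=\sum_{j=0}^k\frac{\theta^{2j}t^{2(k-j)}}{(k-j)!^2\,j!^2M_j}.$$
Moreover, $I_1(\ell_\omega)=4^k/(2k)!\le(2k+1)M_k\bar I_1$. Rotation invariance and the Cauchy–Schwarz inequality give $I_\theta(\ell_\omega)\ge\bar I_\theta$.

Choosing the $\omega_i$ independently and uniformly, we get
$$\mathbb EI_\theta(\ell)\ge\bar I_\theta,\qquad\mathbb EI_1(\ell)\le\Bigl(1+\frac{(2k+1)M_k}n\Bigr)\bar I_1 .$$
Taking expectations in (1) proves (13). $\square$

**Proof of Theorem 4.1.** We may assume that $d$ is large. Let $\kappa$ and $z$ correspond to $R=\frac{\ln m}d$. They range over compact subsets of $(0,\infty)$ and $(0,1)$. Put
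$$k:=\lfloor\kappa D\rfloor,\qquad n:=\Bigl\lfloor\frac m{2k+1}\Bigr\rfloor,\qquad j:=\Bigl\lfloor\frac{D\theta^2z^2}{Q(z)}\Bigr\rfloor .$$
Let $\pi(q,x;i):=\binom{q+i-1}ix^i(1-x)^q$ denote the negative binomial probabilities. From $\pi(D,\frac\kappa{1+\kappa};k)\le1$ and (6), we get $M_k\le m$. So the first factor in (13) is at least a constant times $D^{-2}$.

Since $\frac{M_k}{M_j}\binom kj=\binom{D+k-1}{k-j}$, the $j$th term of the sum in (13) equals
$$\frac{z^{-2k}Q(z)^{-D}}{M_k}\;\pi\Bigl(D,\frac{\theta^2z^2}{(1-tz)^2};\,j\Bigr)\;\pi(D+j,\,tz;\,k-j)^2 .$$
The two distributions have means $D\theta^2z^2/Q(z)$ and $Dtz(1-tz)/Q(z)+O(1)$. By (4), these differ from $j$ and $k-j$ by $O(1)$. Stirling's formula shows that each of the two probabilities is at least a constant times $D^{-1/2}$.

The term is therefore at least a constant times
$$D^{-3/2}m^{-1}z^{-2\kappa D}Q(z)^{-D}=D^{-3/2}e^{d\Gamma(R)}.\qquad\square$$

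For very large samples, a simpler construction suffices. Let $\beta\ge1$, and let $\ell$ be the average of evaluations at $m$ independent centered normal points with covariance $\frac{\beta-1}4I$. Then $\mathbb EI_1(\ell)\le\beta^{-d/2}+1/m$ and $\mathbb EI_\theta(\ell)\ge(\theta\beta+t)^{-d/2}$. So for all $d$ and $m$,
$$\Lambda_d(m)\ge\frac{(\theta+t/\beta)^{-d/2}}{1+\beta^{d/2}/m}.\tag{14}$$

**Corollary 4.1.** *For fixed $a>b$ and $m\to\infty$, uniformly in $d\ge1$,*
$$\ln\Lambda_d(m)=(1+o(1))\,d\,\Gamma\bigl(\tfrac{\ln m}d\bigr).$$

**Proof.** Compare Theorem 3.1 with (14), taking $\beta=e^{2R}$, $m=\lceil e^{Rd}\rceil$ and even $d\to\infty$. This gives
$$\Gamma(R)\ge-\tfrac12\ln(\theta+te^{-2R})>0.$$
Together with (5), it shows that $\Gamma(R)\to\ln(a/b)$ as $R\to\infty$. Since $\kappa/g(\kappa)\to0$ as $\kappa\to0$, (5) also shows that $\Gamma(R)/R\to1$ as $R\to0$.

It suffices to consider sequences along which $R=\frac{\ln m}d$ has a limit in $[0,\infty]$.

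If the limit is finite and positive, apply Theorems 3.1 and 4.1. For odd $d$, use $\Lambda_{d-1}\le\Lambda_d\le\Lambda_{d+1}$ and the continuity of $\Gamma$.

If $R\to\infty$, then (2) and (14) with $\beta=m^{1/d}$ give $\ln\Lambda_d(m)\sim d\ln(a/b)$.

If $R\to0$, fix $R_0>0$. Eventually $d\ge d_0:=2\lceil\frac{\ln m}{2R_0}\rceil$. Theorem 4.1 in dimension $d_0$ gives
$$\ln\Lambda_d(m)\ge\bigl(\Gamma(R_0)/R_0-o(1)\bigr)\ln m.$$
Letting $R_0\to0$ and using (2), we get $\ln\Lambda_d(m)\sim\ln m$. $\square$

The next corollary identifies the sample sizes for which the bound $(a/b)^d$ has the right order.

**Corollary 4.2.** *For fixed $a>b$ and any sequence of integers $m_d\ge2$,*
$$\inf_d\frac{\Lambda_d(m_d)}{(a/b)^d}>0\quad\text{if and only if}\quad\inf_d\frac{m_d^{2/d}}d>0 .$$

**Proof.** Let $D=\lceil d/2\rceil$. Apply (14) with $\beta=m^{2/d}$, and Theorem 3.1 with (5) in dimension $2D$. We obtain
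$$\tfrac12\bigl(\theta+t\,m^{-2/d}\bigr)^{-d/2}\le\Lambda_d(m)\le\bigl(\theta+\tfrac t4m^{-1/D}\bigr)^{-D}.$$
The left inequality proves sufficiency. If $\theta^{d/2}\Lambda_d(m_d)$ is bounded away from zero, the right inequality shows that $Dm_d^{-1/D}$ is bounded. Since $m_d^{2/d}\ge m_d^{1/D}$, necessity follows. $\square$

## 5. Ratios of stabilizers in unrestricted dimension

In this section, the dimension may be as large as the sample. Put $\Lambda(m):=\sup_d\Lambda_d(m)$. We show that the order $m$ in (2) is correct, but its constant is not.

**Theorem 5.1.** *For fixed $a>b$,*
$$\sup_{s>0}\frac{(e^{ts/2}-1)^2}{e^s-1-s}\le\liminf_{m\to\infty}\frac{\Lambda(m)}m\le\limsup_{m\to\infty}\frac{\Lambda(m)}m\le\max_{l\ge2}\,t^l(1-2^{1-l}),$$
*where $l$ ranges over integers. If $a/b\le\sqrt3$, then*
$$\lim_{m\to\infty}\frac{\Lambda(m)}m=\frac12\Bigl(1-\frac{b^2}{a^2}\Bigr)^2.$$
*If $a/b>\sqrt3$, the lower limit is strictly larger than this value.*

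We use a tensor form of the trace argument behind the bounds of Vybíral (2020) and Khare (2021). The *nuclear norm* of a matrix is the sum of its singular values.

**Lemma 5.1.** *Let $Z=\sum_{i=1}^mx_i\otimes y_i\otimes c_i\otimes c_i$, with vectors in finite-dimensional real Euclidean spaces. Then the matrix $\sum_i\|c_i\|^2x_i\otimes y_i$ has nuclear norm, and hence Euclidean norm, at most $\sqrt m\,\|Z\|$.*

**Proof.** Regard $Z$ as the matrix $\sum_i(x_i\otimes c_i)\otimes(y_i\otimes c_i)$. Its rank is at most $m$, so its singular values sum to at most $\sqrt m\,\|Z\|$. Contract the two $c$-factors in its singular value decomposition. Each pair of singular vectors becomes a product of two matrices of Euclidean norm one, and such a product has nuclear norm at most one. $\square$

**Proof of Theorem 5.1.** *Lower bound.* Let $n=m-1$, and let $u_1,\dots,u_n$ be the vertices of a regular simplex centered at $0$ with $2\|u_i\|^2=s$. Then $2u_i\cdot u_j=-s/(n-1)$ for $i\ne j$. For
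$$\ell:=\frac{e^{s/2}}n\sum_{i=1}^n\delta_{u_i}-\delta_0,$$
we have
$$I_1(\ell)=\frac{e^s+(n-1)e^{-s/(n-1)}}n-1=\frac{e^s-1-s+o(1)}n,$$
$$I_\theta(\ell)=(e^{ts/2}-1)^2+o(1).$$
The first inequality follows from (1).

*Upper bound.* Fix large integers $J$ and $L$. Put $h:=t/(2J)$, $n:=\lfloor\theta/h\rfloor$ and $q:=n+2J$. Let $\ell=\sum_{i=1}^mw_i\delta_{u_i}$ satisfy $I_1(\ell)=1$. Choose real unit vectors $v_i\in V$ and $v_i'\in V'$ with
$$v_i\cdot v_j=e^{-h\|u_i-u_j\|^2},\qquad v_i'\cdot v_j'=e^{-(\theta-nh)\|u_i-u_j\|^2}.$$
Put $c_i:=v_i^{\otimes J}$ and
$$F:=\sum_iw_i\,v_i'\otimes v_i^{\otimes n}\otimes c_i\otimes c_i,\qquad Y:=\sum_iw_i\,v_i'\otimes v_i^{\otimes n}.$$
Then $\|F\|^2=I_1(\ell)=1$ and $\|Y\|^2=I_\theta(\ell)$. The tensor $F$ is symmetric in its $q$ factors $V$.

View $Y$ as a matrix between one factor $V$ and all its other factors. By Lemma 5.1, its nuclear norm is at most $\sqrt m$. Let $P$ project $V$ onto the $L$ leading singular vectors, or onto all of them if there are fewer. The squares of the remaining singular values sum to at most $m/L$. By symmetry, the same $P$ works for each of the $n$ factors. So the tensor $Y':=\sum_iw_i\,v_i'\otimes(Pv_i)^{\otimes n}$ satisfies
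$$\|Y-Y'\|^2\le nm/L .$$

Let $W:=P^{\otimes J}$ and $W^\perp:=I-W$. Inserting $1=\|Wc_i\|^2+\|W^\perp c_i\|^2$ into the $i$th summand splits $Y'$ as $Y_1+Y_2$. The tensor $Y_1$ is the contraction of a projection of $F$ over a space of dimension at most $L^J$. Hence $\|Y_1\|\le L^{J/2}$. By Lemma 5.1,
$$\|Y_2\|\le\sqrt m\,\bigl\|(I\otimes P^{\otimes n}\otimes W^\perp\otimes W^\perp)F\bigr\|.\tag{15}$$

For $E\subseteq\{1,\dots,q\}$, obtain $F_E$ from $F$ by applying $I-P$ in the factors indexed by $E$, and $P$ in the other factors $V$. The tensors $F_E$ are orthogonal and sum to $F$. By symmetry, their norms depend only on $|E|$.

The projection in (15) retains exactly those $E$ that avoid the first $n$ factors and meet both blocks of length $J$. Among sets of size $l\ge1$, their proportion is
$$\Bigl(\tbinom{2J}l-2\tbinom Jl\Bigr)\Big/\tbinom ql .$$
Let $\chi_J$ be the maximum of this proportion over $1\le l\le q$. Then $\|Y_2\|^2\le\chi_Jm$, and so
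$$\sqrt{\Lambda(m)}\le\sqrt{nm/L}+L^{J/2}+\sqrt{\chi_Jm}.$$

Letting $m\to\infty$ and then $L\to\infty$ gives $\limsup\Lambda(m)/m\le\chi_J$. As $J\to\infty$, we have $2J/q\to t<1$. The $l$th proportion is at most $(2J/q)^l$ and tends to $t^l(1-2^{1-l})$. Thus $\chi_J$ tends to the stated maximum.

*The threshold.* The condition $a/b\le\sqrt3$ means $t\le2/3$. For $l\ge2$, the ratio of consecutive numbers $t^l(1-2^{1-l})$ is at most $3t/2$. So for $t\le2/3$, their maximum is $t^2/2$. On the other hand, as $s\to0$,
$$\frac{(e^{ts/2}-1)^2}{e^s-1-s}=\frac{t^2}2\Bigl(1+\bigl(\tfrac t2-\tfrac13\bigr)s+O(s^2)\Bigr).$$
The supremum over $s$ is therefore at least $t^2/2$, and it is strictly larger when $t>2/3$. $\square$

Weights of both signs are essential for linear growth. If the $w_i$ are nonnegative and sum to one, then $I_1(\ell)\ge1/m$, and Jensen's inequality gives $I_\theta(\ell)\le I_1(\ell)^\theta$. So such weights give a ratio of at most $m^t$.

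## 6. Conclusion

For two fixed Gaussian widths, we determined the exponent of the worst-case ratio of stabilizers as a function of sample size and input dimension. The embedding bound $(a/b)^d$ has the right order only for samples of size at least $(cd)^{d/2}$ for some $c>0$. For growing samples of size subexponential in $d$, the worst-case ratio is $m^{1-o(1)}$. The function $\Gamma$ describes the transition between these regimes.

These are worst-case results, and samples from a given distribution may have much smaller ratios. In unrestricted dimension, we found the constant in the linear growth for $a/b\le\sqrt3$. For larger ratios of widths, Theorem 5.1 bounds it on both sides, and its exact value remains open.
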